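# The Limits of Additive Estimators for Dimension Reduction in $l_\alpha$ ($0<\alpha<2$) Using Stable Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable random projections reduce the computation of an $l_\alpha$ distance to estimating a scale parameter from $k$ i.i.d. samples. The *fractional power* estimator of Li and Hastie does this with one sum over the samples. We determine how much can be gained by summing a different function, or by keeping $r$ sums. We consider fixed square-integrable summands, impose a mild regularity condition, and measure the asymptotic ($k\to\infty$) relative variance at the worst distance.

With one sum, nothing can be gained: the fractional power estimator is exactly minimax for every $0<\alpha<2$. With $r$ sums and $\alpha$ fixed, the smallest possible loss of Cramér-Rao efficiency is
$$\exp\Big(-\sqrt{2\pi(1+\alpha)\,b_\alpha\,r}+O(r^{3/8})\Big).$$
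Here $b_1=\pi/2$, and for $\alpha\ne1$, $b_\alpha$ is the smallest angle between the positive axis and a complex zero of the stable density. This rate is attained by complex fractional powers together with the logarithm.

## 1 Introduction

Let $u_1,u_2\in\mathbb R^D$ be two rows of a large data matrix, at $l_\alpha$ distance $d=\sum_i|u_{1,i}-u_{2,i}|^\alpha$. The method of *stable random projections* [11] multiplies the data by a $D\times k$ matrix of i.i.d. symmetric $\alpha$-stable entries. The differences $x_1,\dots,x_k$ between the two projected rows are then i.i.d. with law $S(\alpha,d)$, meaning $\mathrm E e^{itx_j}=e^{-d|t|^\alpha}$.

Li and Hastie [16] estimate $d$ by a constant multiple of $(\sum_j|x_j|^{\lambda\alpha})^{1/\lambda}$. For $x\sim S(\alpha,1)$, write
$$M(s)=\mathrm E|x|^s=\frac2\pi\Gamma\Big(1-\frac s\alpha\Big)\Gamma(s)\sin\frac{\pi s}2,\qquad -1<\operatorname{Re}s<\alpha.\tag{1}$$
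Their estimator has asymptotic variance $d^2g(\lambda;\alpha)/k$, where
$$g(\lambda;\alpha)=\frac1{\lambda^2}\Big(\frac{M(2\lambda\alpha)}{M(\lambda\alpha)^2}-1\Big),\qquad-\frac1{2\alpha}<\lambda<\frac12.\tag{2}$$
They use the minimizer $\lambda^*$, with $\lambda=0$ understood as the geometric mean. The variance is close to the Cramér-Rao bound $d^2/(k\mathrm I(\alpha))$, but a gap remains. At $\alpha=1$, the efficiency is $8/\pi^2\approx81\%$.

Powers are a very small part of the functions one could sum. We ask whether the gap comes from using a power or from using a single sum, and how fast it closes when more sums are allowed.

### 1.1 Our Contribution: Sharp Bounds for *Additive* Estimators

An *additive estimator with $r$ sums* has the form
$$\hat d=G_k(\bar\phi),\qquad\bar\phi=\frac1k\sum_{j=1}^k\phi(x_j).$$
Here $\phi:\mathbb R\to\mathbb R^r$ is square-integrable under $S(\alpha,1)$. It may depend on $\alpha$, but not on $d$ or $k$. For every $d$ we require
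$$\sqrt k\,(\hat d/d-1)\Rightarrow N(0,V(d)),\qquad0<V(d)<\infty.$$
We also require **at least one** of two regularity conditions.

- **(R1)** The summand $\phi$ is arbitrary, and $G_k=(1+o(k^{-1/2}))G$, where $G$ is differentiable at each point $\mathrm E_d\phi(x)$.
- **(R2)** The $G_k$ are arbitrary Borel functions, and for some $n$ the law of $\phi(x_1)+\dots+\phi(x_n)$ has a nonzero absolutely continuous part.

Some such condition is necessary. If $\phi$ is a step function with rationally independent values, a single exact real sum encodes an entire histogram.

Let $V_r(\alpha)$ be the infimum of $\sup_dV(d)$ over additive estimators with at most $r$ sums. The least loss of efficiency is
$$\delta_r(\alpha)=1-\frac1{\mathrm I(\alpha)V_r(\alpha)}.$$
Theorem 1 shows that $V_1(\alpha)=g(\lambda^*;\alpha)$. Theorem 2 shows that $\delta_r(\alpha)$ decays exponentially in $\sqrt r$, and identifies the constant. Neither lower bound assumes that the estimator is scale equivariant.

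### 1.2 Applications

- *Distributed sketches.* If the $k$ projections are held on different machines, an additive estimator needs one round in which $r$ numbers are added across machines. By Theorem 2, the number of sums necessary and sufficient for efficiency $1-\delta$ is asymptotic to $\log^2(1/\delta)/(2\pi(1+\alpha)b_\alpha)$ as $\delta\to0$.
- *Coordinatewise dissimilarities.* Many distance-based procedures compare projected rows $v_1,v_2$ through $\sum_j\phi(v_{1,j}-v_{2,j})$. By Theorem 1, replacing the power with a Huber loss, a cosine or any other fixed function cannot improve the worst-case variance of a regular estimator.

## 2 Previous Estimators

- The *geometric mean* and *harmonic mean* estimators [15] use one sum. The fractional power estimator [16] is optimal among powers by construction. Akaoka, Okamura and Otobe [1] study complex quasi-arithmetic means for the Cauchy law.
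- The *maximum likelihood* estimator and the *L-estimator* of Clifford and Cosma [4] are fully efficient. They revisit or sort the samples, so they are outside our class.
- *Characteristic function* estimators can reach arbitrarily high efficiency by using enough frequencies [7]. More generally, the information in finitely many sample moments is the squared norm of a projection of the score [10, 12]. This identity has recently been used to bound the efficiency gap of sum-pooled neural estimators from above [18].

Classical results describe the scale families that have exactly sufficient statistics of fixed dimension [6]. To our knowledge, neither the minimax summand nor the optimal rate in $r$ was known for the stable scale family, even at $\alpha=1$.

## 3 Optimal Additive Estimators

Put $y_j=\log|x_j|$ and $\theta=\alpha^{-1}\log d$. Then $y_j=\theta+\xi_j$, where $\xi_j$ has density
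$$q(y)=2e^yf(e^y)$$
and $f$ is the density of $S(\alpha,1)$. The score for $\theta$ is $\psi(y-\theta)$, where $\psi=-q'/q$. Thus $\mathrm E\psi(\xi)^2=\alpha^2\mathrm I(\alpha)$.

The first lemma collects the analytic facts we need. It is proved in Appendix A.

**Lemma 1** *Let $0<\alpha<2$.*

*Part 1: The function $q$ is positive on $\mathbb R$ and analytic in $|\operatorname{Im}y|<\pi/(2\alpha)$. Uniformly in closed substrips,*
$$q(y)=c_-e^y\big(1+O(e^{2y})\big)\quad(\operatorname{Re}y\to-\infty),\qquad q(y)\sim\sum_{n\ge1}c_ne^{-n\alpha y}\quad(\operatorname{Re}y\to+\infty),$$
*with $c_-,c_1>0$. In particular, $\psi$ is bounded on $\mathbb R$.*

*Part 2: If $\alpha\ne1$, then $q$ has a zero in this open strip.*

By Part 1, each closed substrip contains finitely many zeros. We can therefore define
$$b_\alpha=\min\{|\operatorname{Im}y|:q(y)=0\}\in\Big(0,\frac\pi{2\alpha}\Big),\qquad\alpha\ne1.$$
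For $\alpha=1$ we have $q=\pi^{-1}\operatorname{sech}$ and $\psi=\tanh$, and we put $b_1=\pi/2$. In both cases $b_\alpha$ is the distance from the real axis to the nearest pole of $\psi$.

Boundedness of $\psi$ gives
$$q(y-t)\le e^{C|t|}q(y).\tag{3}$$
Hence a summand that is square-integrable at one distance is square-integrable at all distances.

Let $J_\phi(\theta)$ be the squared norm of the projection of the score onto $\operatorname{span}\{1,\phi_1,\dots,\phi_r\}$, in $L^2$ of the law with parameter $\theta$. The next lemma is a form of the classical information bound. Appendix B gives a proof that covers both regularity conditions.

**Lemma 2** *For every additive estimator and every open interval $\Theta$,*
$$\sup_{\theta\in\Theta}V(e^{\alpha\theta})\ge\sup_{\theta\in\Theta}\frac{\alpha^2}{J_\phi(\theta)}.$$

The score is even in $x$, so replacing each $\phi_i$ by its even part cannot decrease $J_\phi$. When bounding $J_\phi$ from above, we may therefore regard $\phi$ as a function of $y$.

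### 3.1 One Sum

**Theorem 1** *For $0<\alpha<2$, every additive estimator with one sum satisfies*
$$\sup_{d>0}V(d)\ge g(\lambda^*;\alpha).$$
*The fractional power estimator attains this value at every $d$.*

The proof is in Appendix C. The summands that meet a given variance bound at all distances form, up to sign, a convex cone that is invariant under rescaling of $x$. A fixed point argument finds an invariant ray in this cone. Such a ray must be a power or the logarithm.

### 3.2 The Asymptotic (Cramér-Rao) Efficiency of $r$ Sums

We first describe the estimator. Choose finitely many complex numbers $s$ with $-1/2<\operatorname{Re}s<\alpha/2$. Let $\mathcal V\subset L^2(q)$ be spanned by $1$, $y$, and the real and imaginary parts of the functions $e^{sy}=|x|^s$. Let $h$ be the projection of $\psi$ onto $\mathcal V$, and put $J=\mathrm Eh(\xi)^2$. Since $\mathrm E\,\xi\psi(\xi)=1$, we have $J>0$. The *complex power* estimator is
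$$\hat d_{cp}=\exp\Big(\alpha\tilde\theta+\frac\alpha{kJ}\sum_{j=1}^kh(y_j-\tilde\theta)\Big),\qquad\tilde\theta=\frac1k\sum_{j=1}^ky_j-\mathrm E\xi.\tag{4}$$

This is a one-step correction of the geometric mean, and it needs no second pass. Indeed, $\mathcal V$ is translation invariant, so $h(y-t)$ is a combination of the basis functions with coefficients smooth in $t$. Thus (4) is a smooth function of $\dim\mathcal V-1$ sums.

We have $\mathrm Eh=0$ and $\mathrm Eh'=\mathrm Eh\psi=J$. The first-order terms in $\tilde\theta-\theta$ therefore cancel, leaving
$$\log(\hat d_{cp}/d)=\frac\alpha{kJ}\sum_jh(\xi_j)+o_P(k^{-1/2}).$$
Hence $V(d)=\alpha^2/J$ for all $d$, and the loss of efficiency is
$$\frac{\operatorname{dist}_{L^2(q)}(\psi,\mathcal V)^2}{\alpha^2\mathrm I(\alpha)}.\tag{5}$$

**Theorem 2** *Fix $0<\alpha<2$. As $r\to\infty$,*
$$\log\delta_r(\alpha)=-\sqrt{2\pi(1+\alpha)\,b_\alpha\,r}+O_\alpha(r^{3/8}).$$
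*The upper bound is attained by estimators of the form (4). The lower bound remains true if the worst case is taken only over $d_0<d<d_0e^{C_\alpha\sqrt r}$, for any given $d_0>0$ and a suitable constant $C_\alpha$.*

The proof is in Appendix D. Both bounds split the score into frequency bands. For the upper bound, we replace each band by a periodic function. For the lower bound, we build nearly the same number of combinations of translated scores, and show that a space of smaller dimension cannot approximate all of them.

### 3.3 Special Cases

When $\alpha=1$, Theorem 1 gives $V_1(1)=\pi^2/4$, while the Cramér-Rao value is $2$. Theorem 2 gives
$$\delta_r(1)=\exp\big(-\pi\sqrt{2r}+O(r^{3/8})\big).$$

A few sums already help. Take $\mathcal V=\operatorname{span}\{1,y,\cos y,\sin y\}$ and put $t=\tanh(\pi/2)$. From $\mathrm Ee^{i\omega\xi}=\operatorname{sech}(\pi\omega/2)$ we obtain
$$\mathrm E\xi^2=\frac{\pi^2}4,\qquad\mathrm E\sin^2\xi=\frac{t^2}{1+t^2},\qquad\mathrm E\,\xi\sin\xi=\frac\pi2t\sqrt{1-t^2},\qquad\mathrm E\,\psi\sin\xi=\sqrt{1-t^2}.$$
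Only the odd functions contribute to $h$. With these three sums, (4) has efficiency
$$\frac8{\pi^2}\Big(1+\frac{(1-t^4)(\pi/2-t)^2}{t^6}\Big)\approx98\%.$$

We exclude $\alpha=2$ because $\sum_jx_j^2$ is then sufficient.

## 4 Discussion

We define variance through the limit law. The distinction matters for the fractional power estimator. When $\lambda^*>0$, its magnitude is at least a $k$-dependent constant times $|x_1|^\alpha$, which has infinite mean for $\alpha<2$. In that case the variance formula of [16] must be read in the limiting sense.

Theorem 1 uses the fact that $d$ is unrestricted. If $d$ is known to lie in a very narrow range, summing the score at a point of that range is nearly efficient. Our bounds also keep the projections fixed as i.i.d. stable, and do not cover summands that change with $k$ or adapt to earlier samples.

We do not know whether a translation-invariant span of summands is exactly minimax for each $r\ge2$. Theorem 2 shows that such spans are optimal up to the error term in the exponent.

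## 5 Conclusion

Among regular additive estimators, the gap between the fractional power estimator and the Cramér-Rao bound is exactly the worst-case cost of keeping one sum. More sums close the gap at a root-exponential rate. The constant in that rate is determined by the tail index and by the nearest complex singularity of the score.

## A Proof of Lemma 1

**Part 1.** A symmetric stable law is a Gaussian scale mixture, so $q>0$ on $\mathbb R$. Fourier inversion gives
$$q(y)=\frac1{2\pi i}\int_{\operatorname{Re}s=0}M(s)e^{-sy}\,ds.$$
By (1) and Stirling's formula, on vertical strips and away from its poles, $|M(s)|$ is at most a polynomial times $e^{-\pi|\operatorname{Im}s|/(2\alpha)}$. This proves analyticity.

The poles of $M$ are simple and lie in $\{-1,-3,\dots\}\cup\{\alpha,2\alpha,\dots\}$. The residues at $-1$ and $\alpha$ are nonzero. Shifting the contour gives both expansions, and Cauchy's estimates allow us to differentiate them. In particular,
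$$\psi(y)=-1+O(e^{2y})\quad(\operatorname{Re}y\to-\infty),\qquad\psi(y)\sim\alpha+\sum_{n\ge1}\beta_ne^{-n\alpha y}\quad(\operatorname{Re}y\to+\infty).\tag{6}$$

**Part 2.** For $\alpha\ne1$, the convergent series for stable densities [22, §2.4] show that $q$ is entire. The map $\zeta=e^{-\alpha y}$ takes our strip to the right half-plane. Write $Q(\zeta)=q(y)$. Inverting the characteristic function gives
$$Q(\zeta)=\frac1\pi\sum_\pm\int_0^\infty e^{\pm is-\zeta s^\alpha}\,ds.\tag{7}$$

Let $\zeta=\rho+i\tau$ with $\tau\ne0$, and put $s_0=(\alpha|\tau|)^{1/(1-\alpha)}$. The two phases have monotone derivatives $\pm1-\operatorname{sgn}(\tau)(s/s_0)^{\alpha-1}$, which are bounded away from zero outside $[s_0/2,2s_0]$. Apply van der Corput's lemma [20, Ch. VIII] with the monotone amplitude $e^{-\rho s^\alpha}$. The integrals outside that interval are $O(1)$ uniformly in $\rho\ge0$, and (7) extends to $\rho=0$ by Abel summation.

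Thus $|Q|\le C(1+s_0)$. By Part 1, $Q$ is also bounded in the sector $|\tau|\le\rho$. It follows that $Q(\zeta)\zeta^n/(1+\zeta)^{2n}$ is bounded in the half-plane for some integer $n$.

On the boundary, exactly one phase has a stationary point, and that point is nondegenerate. Stationary phase gives
$$|Q(i\tau)|\sim c\sqrt{s_0}\to\infty,\tag{8}$$
as $\tau\to0$ if $\alpha>1$, and as $|\tau|\to\infty$ if $\alpha<1$.

Suppose $Q$ has no zero in the half-plane, and consider the canonical factorization [5] of the bounded function above. There is no Blaschke factor. The function continues analytically across the boundary except at $0$ and $\infty$, so its singular factor is $e^{-a\zeta-a'/\zeta}$ with $a,a'\ge0$. By Part 1, $Q$ decays only polynomially at both ends of the positive axis, so $a=a'=0$.

Since $\zeta$ and $1+\zeta$ are outer, we conclude that
$$\log Q(\rho)=\frac1\pi\int_{\mathbb R}\frac{\rho\,\log|Q(i\tau)|}{\rho^2+\tau^2}\,d\tau,$$
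with absolute convergence. Let $\rho\to0$ if $\alpha>1$, and $\rho\to\infty$ if $\alpha<1$. The right side tends to $+\infty$ by (8). The left side tends to $-\infty$ by Part 1. This is a contradiction. ∎

## B Proof of Lemma 2

Let $m(\theta)$ and $\Sigma(\theta)$ be the mean and covariance of $\phi$. By (3), $\Sigma$ is continuous, $m$ is continuously differentiable, and $m'$ is the covariance of $\phi$ with the score. After removing redundant coordinates, $J_\phi=m'^{\mathsf T}\Sigma^{-1}m'$. In particular, $J_\phi$ is continuous.

**Under (R1).** Consistency gives $G(m(\theta))=e^{\alpha\theta}$, so $\nabla G\cdot m'=\alpha d$. The delta method gives $d^2V=\operatorname{Var}(\nabla G\cdot\phi)$. By Cauchy-Schwarz, $\alpha^2\le VJ_\phi$.

**Under (R2).** Fix $\theta$ and $t\in\{0,1\}$. Under the parameter $\theta+t/\sqrt k$, the Lindeberg theorem and (3) give
$$Z_k=\sqrt k\,(\bar\phi-m(\theta))\Rightarrow N(tm',\Sigma).$$

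We claim that this convergence holds in total variation. The convolution of two bounded densities is continuous. Hence the law of a sum of $2n$ summands dominates a positive multiple of the uniform law on some cube, and by (3) this holds uniformly near $\theta$.

Split the sample into blocks of size $2n$, and write each block sum as a mixture with this uniform component. With probability tending to one, at least $ck$ blocks use the uniform component. A sum of that many uniforms, divided by $\sqrt k$, has independent coordinates with bounded unimodal densities. So translating $Z_k$ by $z$ changes its law by at most $C|z|+o(1)$ in total variation. Convolving with an arbitrarily narrow Gaussian now upgrades weak convergence to convergence in total variation.

We finish with Bahadur's argument [3]. The functions $p_k(\theta)=\Pr_\theta(\hat d>e^{\alpha\theta})$ converge boundedly to $1/2$. Therefore $p_k(\theta+k^{-1/2})\to1/2$ locally in $L^1$, and almost everywhere along a subsequence.

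At such a $\theta$, consider testing $t=0$ against $t=1$ by rejecting when $\hat d>e^{\alpha(\theta+k^{-1/2})}$. The limiting level is $1-\Phi(\alpha/\sqrt V)$, where $\Phi$ is the normal distribution function, and the limiting power is $1/2$. By the Neyman-Pearson lemma in the Gaussian limit, power $1/2$ requires level at least $1-\Phi(\sqrt{J_\phi})$. Hence $\alpha^2\le VJ_\phi$ almost everywhere. Continuity of $J_\phi$ completes the proof. ∎

## C Proof of Theorem 1

We use the invariant-ray method of Krein and Rutman [13] and Furstenberg [8].

Let $H$ be $L^2(q)$ modulo constants, with covariance as the inner product. By (3), the translations $T_th=h(\cdot+t)$ form a strongly continuous group of bounded operators on $H$. For nonconstant $\phi$,
$$J_\phi(\theta)=\frac{\langle T_\theta\phi,\psi\rangle^2}{\|T_\theta\phi\|^2}.$$
By Lemma 2, it suffices to show that if $J_\phi\ge c^2>0$ everywhere, then $c^2\le\alpha^2/g(\lambda^*;\alpha)$.

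Under this hypothesis the continuous function $\langle T_\theta\phi,\psi\rangle$ never vanishes. A scalar multiple of $\phi$ therefore belongs to
$$K=\big\{h\in H:\ \langle h,\psi\rangle=1,\ \ c\|T_th\|\le\langle T_th,\psi\rangle\text{ for all }t\in\mathbb R\big\}.$$
This set is convex and closed, and the constraint at $t=0$ makes it bounded. So it is nonempty and weakly compact.

The maps $F_t(h)=T_th/\langle T_th,\psi\rangle$ send $K$ to itself. They are weakly continuous, since their denominators are positive on $K$, and they satisfy $F_sF_t=F_{s+t}$.

By the Schauder-Tychonoff theorem, the fixed points of $F_{2^{-n}}$ form a nonempty weakly compact set. These sets decrease with $n$, so they have a common point $h$. It is fixed by $F_t$ for all dyadic $t$, and by continuity for all $t$.

Thus $T_th$ is a positive multiple of $h$. The multiplier is continuous and multiplicative in $t$, so $T_th=e^{st}h$ in $H$ for some real $s$. Differentiating in $y$ removes the additive constant, and shows that $e^{-sy}h'$ is a translation-invariant distribution. Hence $h$ is a nonzero multiple of $e^{sy}$, or of $y$ if $s=0$.

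Square-integrability forces $-1/2<s<\alpha/2$. Since $\langle e^{sy},\psi\rangle=sM(s)$,
$$c^2\le\frac{\langle h,\psi\rangle^2}{\|h\|^2}=\frac{s^2M(s)^2}{M(2s)-M(s)^2}=\frac{\alpha^2}{g(s/\alpha;\alpha)}\le\frac{\alpha^2}{g(\lambda^*;\alpha)},$$
with the limiting interpretation at $s=0$.

The fractional power estimator satisfies (R1), and it attains the bound by the delta method. ∎

## D Proof of Theorem 2

Root-exponential rates are familiar from rational approximation [19] and quadrature [2, 21]. At $\alpha=1$, our exponent agrees with that of the squared optimal quadrature error in the Hardy space $H^2$ [2]. Our upper bound uses the aliasing argument from that literature. Our lower bound must handle arbitrary subspaces, and uses a time-frequency dimension count in the spirit of Landau [14].

### D.1 Preliminaries

Constants depend only on $\alpha$. Put
$$b=b_\alpha,\qquad\sigma=\frac{\alpha-1}4,\qquad\kappa=\frac{\alpha+1}4.$$
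Then $\sigma-\kappa=-1/2$ and $\sigma+\kappa=\alpha/2$. By Lemma 1,
$$q(y)\asymp e^{-2\sigma y-2\kappa|y|},\qquad y\in\mathbb R.\tag{9}$$

We remove the slowly decaying terms of (6) by defining
$$\Lambda(s)=\prod_{0\le n<1/(2\alpha)}(s+n\alpha),\qquad\Psi(y)=e^{-\sigma y}\,\Lambda(\partial)\psi(y).$$
There is $b'>b$ such that $\Psi$ is meromorphic near the strip $|\operatorname{Im}y|\le b'$, with finitely many poles there, all on the lines $|\operatorname{Im}y|=b$. By (6), $\Psi(y)=O(e^{-\kappa|\operatorname{Re}y|})$ at both ends of this strip. For $\alpha=1$ these facts hold directly, since $\Psi=\operatorname{sech}^2$.

Write $\hat\Psi(\omega)=\int\Psi(y)e^{-i\omega y}dy$. Let $z_l=t_l-ib$, for $1\le l\le p$, be the poles of $\psi$ on the lower line. They are simple, because $-\psi$ is a logarithmic derivative. Integration by parts around $z_l$ gives
$$\operatorname{Res}_{z_l}\big[e^{-sy}\Lambda(\partial)\psi\big]=\Lambda(s)e^{-sz_l}\operatorname{Res}_{z_l}\psi.$$
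Shifting the contour to $\operatorname{Im}y=-b'$ therefore gives, for $\omega>0$,
$$\hat\Psi(\omega)=\Lambda(\sigma+i\omega)e^{-b\omega}P(\omega)+O(e^{-b'\omega}),\qquad P(\omega)=\sum_{l=1}^pA_le^{-it_l\omega},\tag{10}$$
with all $A_l\ne0$. Also $|\hat\Psi|$ is even, since $\Psi$ is real on $\mathbb R$.

Let $N$ be large, and put $\Delta=N^{3/4}$ and $\gamma=4\sqrt N$. We write $X\preceq Y$ for $X\le e^{C\Delta}Y$. This notation absorbs all powers of $N$.

A *band* $B$ is an interval of length $\Delta$ lying on one side of $0$. Let $\omega_B=\operatorname{dist}(0,B)$, and define the filter
$$\chi_B(y)=\frac{e^{-y^2/2}}{2\pi}\int_Be^{i\omega y}\,d\omega.$$
Its transform is $\hat\chi_B(\omega)=\Pr(\omega+Z\in B)$, with $Z$ standard normal. Hence
$$\hat\chi_B\ge\tfrac13\text{ on }B,\qquad0\le\hat\chi_B(\omega)\le e^{-\operatorname{dist}(\omega,B)^2/2}.\tag{11}$$

In the integral $\int\chi_B(t)\Psi(y-t)\,dt$, shift $t$ by $\pm i(b-1/N)$, according to the side on which $B$ lies. The nearby poles cost only a power of $N$, so
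$$|\chi_B*\Psi(y)|\le N^Ce^{-(b-1/N)\omega_B}e^{-\kappa|y|}.\tag{12}$$

Call $B$ *active* if $\omega_B\le N/b$. For an active band, put
$$L_B=1+\frac{N-b\omega_B}\kappa.$$
Both bounds will lead to the count
$$n(N)=\frac1{2\pi}\int_{|\omega|\le N/b}\frac{N-b|\omega|}\kappa\,d\omega=\frac{N^2}{2\pi\kappa b}.$$

### D.2 The upper bound

Partition $\mathbb R$ into the bands $[l\Delta,(l+1)\Delta]$, $l\in\mathbb Z$. Then $\Psi=\sum_B\Psi_B$, where $\Psi_B=\chi_B*\Psi$. By (12), the inactive bands contribute $\preceq e^{-N}$ in total, uniformly in $y$.

For an active band, Poisson summation gives
$$\sum_{n\in\mathbb Z}(-1)^n\Psi_B(y+nL_B)=\frac1{L_B}\sum_{\omega\in\frac{2\pi}{L_B}(\mathbb Z+\frac12)}\hat\Psi_B(\omega)e^{i\omega y}.$$
Put $\kappa'=\kappa-1/N$. By (12), the terms with $n\ne0$ on the left contribute
$$\preceq e^{-b\omega_B}\sum_{n\ne0}e^{-\kappa'|y+nL_B|}\preceq e^{-b\omega_B-\kappa'L_B}e^{\kappa'|y|}\preceq e^{-N}e^{\kappa'|y|}.$$
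On the right, keep only the frequencies within distance $\gamma$ of $B$. By (11), the discarded terms contribute $O(e^{-\gamma^2/2})$.

Summing over the active bands gives a trigonometric sum $S$ with
$$|\Psi(y)-S(y)|\preceq e^{-N}e^{\kappa'|y|}.$$
Its frequencies are nonzero and symmetric about $0$. Their number is at most
$$\sum_{B\text{ active}}\Big(\frac{L_B(\Delta+2\gamma)}{2\pi}+1\Big)=n(N)+O(N^{7/4}).$$

It remains to invert $\Lambda(\partial)$. Divide each term of $e^{\sigma y}S(y)$ by the corresponding value $\Lambda(\sigma+i\omega)$, which is nonzero. The resulting exponential sum $h_0$ satisfies
$$|\Lambda(\partial)(\psi-h_0)|\preceq e^{-N}W,\qquad W(y)=e^{\sigma y+\kappa'|y|}.$$

Each factor $\partial+n\alpha$ has the right inverse
$$v\mapsto\int_0^ye^{-n\alpha(y-t)}v(t)\,dt.$$
For large $N$, the number $-n\alpha$ lies inside $(\sigma-\kappa',\sigma+\kappa')$, at a distance from the endpoints that is bounded below. So this inverse takes functions bounded by $W$ to functions bounded by $CW$. Consequently there is $h_1\in\ker\Lambda(\partial)$ with
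$$|\psi-h_0-h_1|\preceq e^{-N}W.$$

The kernel is spanned by the $O(1)$ admissible powers $e^{-n\alpha y}$. By (9), $\|W\|_{L^2(q)}^2=O(N)$. Take real parts and include the functions $1$ and $y$. Since the frequencies come in opposite pairs, (5) gives an estimator (4) with at most $n(N)+O(N^{7/4})$ real sums and loss $\preceq e^{-2N}$.

Choose $N=\sqrt{2\pi\kappa br}-Cr^{3/8}$, with $C$ large enough that at most $r$ sums are used. Since $2\sqrt{2\pi\kappa br}=\sqrt{2\pi(1+\alpha)br}$, the upper bound follows.

### D.3 The lower bound

Now take $N=\sqrt{2\pi\kappa br}+Cr^{3/8}$, with $C$ large. Let $\mathcal V=\operatorname{span}\{1,\phi_1,\dots,\phi_r\}$ be arbitrary.

For $|\theta|<N/\kappa$, let $h_\theta$ be the projection of $\psi(\cdot-\theta)$ onto $\mathcal V$ in $L^2(q(\cdot-\theta))$. It depends continuously on $\theta$. Let $\varepsilon$ be the supremum of the norms of the residuals over this interval. Outside the interval, set $h_\theta=0$.

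We will prove that
$$e^{-N}\preceq\varepsilon.\tag{13}$$
By Lemma 2, the worst loss on this interval is at least $\varepsilon^2/(\alpha^2\mathrm I(\alpha))$. So (13) gives the lower bound. Translating $\phi$ moves the interval to any prescribed position, which gives the last assertion of the theorem.

**Step 1: a combination on which the approximations cancel.** Use the active bands among
$$\pm\big[l(\Delta+\gamma),\ l(\Delta+\gamma)+\Delta\big],\qquad l\ge1.$$
They are separated by gaps of at least $\gamma$. For each one, consider a measure with complex coefficients,
$$\mu_B=\sum_{|2\pi n/\Delta|\le L_B/2}w_{B,n}\,\delta_{2\pi n/\Delta},$$
where $\delta_t$ is the point mass at $t$. Put $a=\sum_B\chi_B*\mu_B$. The total number of coefficients is
$$\sum_B\Big(\frac{L_B\Delta}{2\pi}+O(1)\Big)=n(N)+O(N^{7/4})>r+1.$$
Since $\dim\mathcal V\le r+1$, we can choose them, not all zero, so that
$$\int a(\theta)e^{\sigma\theta}h_\theta\,d\theta=0.\tag{14}$$

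Normalize so that $\max_Be^{\kappa L_B/2}\|w_B\|_2=1$, and let $B_*$ attain the maximum. We write $\chi_*,\mu_*,w_*,\omega_*,L_*$ for the objects attached to this band. The Gaussian decay of the filters gives
$$\int|a(\theta)|e^{\kappa|\theta|}d\theta\preceq1,\qquad\int_{|\theta|\ge N/\kappa}|a(\theta)|e^{\kappa|\theta|}d\theta\le e^{-cN^2}.\tag{15}$$

**Step 2: the same combination of scores is small.** Define
$$F(y)=\int a(\theta)e^{-\sigma(y-\theta)}\psi(y-\theta)\,d\theta.$$
By (14), we may replace $\psi(y-\theta)$ here by the residual $\eta_\theta(y)=\psi(y-\theta)-h_\theta(y)$. By (9) and the inequality $|y-\theta|\le|y|+|\theta|$,
$$\big\|e^{-\kappa|y|}e^{-\sigma(y-\theta)}\eta_\theta\big\|_{L^2(dy)}\le Ce^{\kappa|\theta|}\,\|\eta_\theta\|_{L^2(q(\cdot-\theta))}.$$
The last norm is at most $\varepsilon$ inside our interval and is bounded outside it. Put $\varepsilon'=\varepsilon+e^{-2N}$. Minkowski's inequality and (15) give $\|e^{-\kappa|y|}F\|_2\preceq\varepsilon'$.

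Next, $\Psi*a=\Lambda(\partial+\sigma)F$. Convolve with $\chi_*$ and move the derivatives onto the filter. Cauchy-Schwarz then gives
$$|\chi_**\Psi*a(y)|\preceq\varepsilon'e^{\kappa|y|}.$$

For $B\ne B_*$, (11) gives $\hat\chi_*\hat\chi_B\le e^{-\gamma^2/8}=e^{-2N}$. Moreover $\hat\Psi$ is integrable and $|\hat\mu_B|\preceq1$. So these bands contribute $\preceq e^{-2N}$ to the left side. The remaining term,
$$R=\chi_**\chi_**\Psi*\mu_*,$$
therefore satisfies
$$|R(y)|\preceq\varepsilon'e^{\kappa|y|}.\tag{16}$$
On the other hand, (12) and the normalization give
$$|R(y)|\preceq e^{-b\omega_*}e^{-\kappa|y|}.\tag{17}$$
Integrate the product of (16) and (17) over $|y|\le N^2$, and the square of (17) elsewhere. We obtain
$$\|R\|_2^2\preceq\varepsilon'e^{-b\omega_*}.\tag{18}$$

**Step 3: it cannot be too small.** We use the Turán-Nazarov inequality [17]. For an exponential sum $P$ with $p$ real frequencies, an interval $B$, and a set $Z\subset B$ of positive measure, it states that
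$$\sup_B|P|\le\big(C|B|/|Z|\big)^{p-1}\sup_Z|P|.$$

For the sum $P$ in (10), the mean of $|P|^2$ over an interval tends to $\sum_l|A_l|^2>0$ as the length grows, uniformly in the position. Thus, on any band, $|P|\ge N^{-4p}$ outside a set of measure at most $N^{-2}$. (For $p=1$ that set is empty.) Since $\omega_*\ge\Delta$, the error term in (10) is negligible by comparison. Hence
$$e^{-b\omega_*}\preceq|\hat\Psi(\omega)|\quad\text{on }B_*\setminus Z,\qquad\text{for some }Z\text{ with }|Z|\le N^{-2}.$$

The atoms of $\mu_*$ have spacing $2\pi/\Delta$, so Parseval's identity gives
$$\int_{B_*}|\hat\mu_*|^2=\Delta\|w_*\|_2^2.$$
There are $O(N\Delta)$ atoms, so $|\hat\mu_*|^2\le CN\Delta\|w_*\|_2^2$ pointwise. For large $N$, the set $Z$ therefore carries at most half of this integral. By Plancherel's theorem and (11),
$$\|R\|_2^2=\frac1{2\pi}\int\hat\chi_*^4\,|\hat\Psi|^2\,|\hat\mu_*|^2\succeq e^{-2b\omega_*}\|w_*\|_2^2=e^{-2b\omega_*-\kappa L_*}\succeq e^{-b\omega_*-N}.$$

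Comparing with (18) gives $e^{-N}\preceq\varepsilon+e^{-2N}$. Since $\Delta=o(N)$, this proves (13). ∎
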